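\documentclass[a4paper,reprint,amsmath,amssymb]{revtex4-1}

\newcommand{\past}{\overleftarrow{X}}
\newcommand{\fut}{\overrightarrow{X}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\half}{\tfrac12}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\AR}{\mathrm{AR}}
\newcommand{\MA}{\mathrm{MA}}

\begin{document}
\title{Predictive Information Rate in Gaussian Processes by Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Abdallah and Plumbley expressed the predictive information rate (PIR) of a Gaussian autoregression through its prediction coefficients and through its power spectrum. This note obtains their result by writing one finite sum in two ways. The first shows that the sum is independent of the past. The second is symmetric in time, so the sum is independent of the future too, and the PIR can be read off as the logarithm of a scale factor. No matrix, joint density or interpolation theorem is needed. The same proof covers invertible moving averages. A separate argument, based on adding white noise, establishes the spectral formula for all nondeterministic stationary Gaussian processes.
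\end{abstract}
\maketitle

\section{Introduction}

The \emph{predictive information rate} (PIR) of a stationary sequence $(X_t)_{t\in\mathbb Z}$ with law $\mu$ measures how much one observation adds to what the earlier observations reveal about the later ones \cite{AP09}. With $\past=(X_t)_{t<0}$ and $\fut=(X_t)_{t>0}$, it is
\begin{equation}
b_\mu=I(X_0;\fut\mid\past).
\end{equation}
Its companions are the entropy rate, the multi-information rate and the residual or erasure entropy rate \cite{VW}:
\begin{align}
h_\mu&=H(X_0\mid\past),\\
\rho_\mu&=H(X_0)-h_\mu,\\
r_\mu&=H(X_0\mid\past,\fut).
\end{align}
Here $H$ is differential entropy and logarithms are natural. When $h_\mu$ and $r_\mu$ are finite, expanding the mutual information in its first argument gives
\begin{equation}
b_\mu=h_\mu-r_\mu. \label{eq:bhr}
\end{equation}

Write $\av{f}=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\dd\omega$. The main theorem of Abdallah and Plumbley \cite{AP12} states that every stable Gaussian autoregression, with prediction coefficients $\psi_1,\dots,\psi_N$ and power spectral density $S$, satisfies
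\begin{align}
b_\mu&=\half\log\Bigl(1+\sum_{k=1}^N\psi_k^2\Bigr) \label{eq:coef}\\
&=\half\bigl(\log\av{1/S}-\av{\log(1/S)}\bigr). \label{eq:spec}
\end{align}
Section~\ref{s:ar} proves this in full, and the proof of \eqref{eq:coef} is the first paragraph of Sec.~\ref{s:pir}. The later sections contain consequences and extensions, on which that proof does not depend.

In view of \eqref{eq:bhr}, the theorem is a statement about interpolating one missing value, a problem solved by Kolmogorov \cite{Kol}. The random variable used below is, up to scale, Masani's two-sided innovation \cite{Mas}. The closest earlier treatment is that of Kasahara, Pourahmadi and Inoue \cite{KPI}, who derive it from inverses of finite covariance matrices. The simplification offered here is to identify it by symmetry. Section~\ref{s:disc} compares the arguments.

\section{Gauss-Markov processes}
\label{s:ar}

Let the innovations $U_t$ be independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. An $\AR(N)$ process is the stationary output of a stable causal recursion $X_t=U_t+\sum_{k=1}^N\psi_kX_{t-k}$ with real coefficients. Putting $a_0=1$ and $a_k=-\psi_k$, this reads
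\begin{equation}
U_t=\sum_{j=0}^Na_jX_{t-j}. \label{eq:ar}
\end{equation}
Let $\|a\|^2=\sum_{k=0}^Na_k^2$. By causality, $U_t$ is independent of $(X_s)_{s<t}$. Stability means that
\begin{equation}
A(\omega)=\sum_{k=0}^Na_ke^{-ik\omega}=\prod_{j=1}^N(1-\zeta_je^{-i\omega}) \label{eq:poles}
\end{equation}
with all $|\zeta_j|<1$. The spectral density is $S=\sigma^2/|A|^2$, and the autocovariance $\gamma_k=\E X_tX_{t-k}$ satisfies $\gamma_{-k}=\gamma_k$.

\subsection{Entropy rate}

Given the past, $X_0$ is a translate of $U_0$, so
\begin{equation}
h_\mu=H(U_0)=\half\log2\pi e\sigma^2. \label{eq:h}
\end{equation}
For $|\zeta|<1$, the series
\[
\log|1-\zeta e^{-i\omega}|=-\operatorname{Re}\sum_{n\ge1}\zeta^ne^{-in\omega}/n
\]
converges uniformly and each term has mean zero. Hence $\av{\log|A|}=0$, that is,
\begin{equation}
\log\sigma^2=\av{\log S}. \label{eq:gm}
\end{equation}

\subsection{Predictive information rate}
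\label{s:pir}

Using \eqref{eq:ar}, write one random variable in two ways:
\begin{equation}
W=\sum_{k=0}^Na_kU_k=\sum_{j,k=0}^Na_ja_kX_{k-j}. \label{eq:W}
\end{equation}
The first sum shows that $W$ has the law of $\|a\|U_0$ and that $\E WX_t=0$ for $t<0$. The second shows that
\[
\E WX_t=\sum_{j,k}a_ja_k\gamma_{k-j-t}
\]
is even in $t$: exchange $j$ and $k$, and use that $\gamma$ is even. So $\E WX_t=0$ for all $t\ne0$, and since the variables are jointly Gaussian, $W$ is independent of $(\past,\fut)$. The coefficient of $X_0$ in the second sum is $\|a\|^2$. Given $(\past,\fut)$, therefore, $X_0$ is a translate of $W/\|a\|^2$, which has the law of $U_0/\|a\|$. Thus
\begin{equation}
b_\mu=h_\mu-r_\mu=H(U_0)-H\bigl(U_0/\|a\|\bigr)=\log\|a\|, \label{eq:main}
\end{equation}
which is \eqref{eq:coef}.

For the spectral form, orthonormality of the exponentials gives $\|a\|^2=\av{|A|^2}=\sigma^2\av{1/S}$. Taking logarithms and using \eqref{eq:gm} yields \eqref{eq:spec}. This completes the proof of the theorem.

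\subsection{Residual or erasure entropy rate}

The proof has shown that the conditional variance of $X_0$ given all other values is $\sigma^2/\|a\|^2=1/\av{1/S}$. Consequently
\begin{equation}
r_\mu=\half\bigl(\log2\pi e-\log\av{1/S}\bigr), \label{eq:r}
\end{equation}
the expression stated by Verd\'u and Weissman \cite{VW}.

\section{Autoregressive Examples}

\subsection{$\AR(1)$ processes}

At first order, \eqref{eq:W} is
\[
U_0-\psi_1U_1=(1+\psi_1^2)X_0-\psi_1(X_{-1}+X_1).
\]
The left side is visibly independent of the past, and the right side treats past and future alike. The PIR is $\half\log(1+\psi_1^2)$.

\subsection{$\AR(N)$ processes}

Expanding the product in \eqref{eq:poles} gives $|a_k|<\binom Nk$ for $1\le k\le N$. Since $\sum_k\binom Nk^2=\binom{2N}N$,
\begin{equation}
b_\mu<\half\log\binom{2N}{N}\qquad(N\ge1).
\end{equation}
If all the poles tend to $1$, or all to $-1$, then $|a_k|\to\binom Nk$, so the bound is sharp. This confirms the upper limit suggested by the numerical experiments in \cite{AP12}.

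\section{Moving-average Processes}
\label{s:ma}

An $\MA(N)$ process is $X_t=\sum_{k=0}^Nb_kU_{t-k}$ with $b_0=1$. Its spectral density is $S=\sigma^2|B|^2$, where
\[
B(\omega)=\sum_{k=0}^Nb_ke^{-ik\omega}=\prod_{j=1}^N(1-\beta_je^{-i\omega}).
\]
Replacing each $\beta_j$ outside the unit circle by $1/\bar\beta_j$ changes $|B|$ by a constant factor, which can be absorbed into $\sigma$. Zeros on the circle are covered in Sec.~\ref{s:gen}, so assume here that all $|\beta_j|<1$. Then $A=1/B$ is a product of geometric series, and \eqref{eq:ar} holds with upper limit $\infty$, with $a_0=1$ and $\sum|a_k|<\infty$.

\subsection{Entropy and multi-information rates}

Again $U_t$ is independent of $(X_s)_{s<t}$, and \eqref{eq:h} and \eqref{eq:gm} follow as before. Since $\gamma_0=\sigma^2\sum b_k^2=\av S$,
\begin{equation}
\rho_\mu=\half\log\sum_{k=0}^Nb_k^2=\half\bigl(\log\av S-\av{\log S}\bigr). \label{eq:rho}
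\end{equation}
By \eqref{eq:h} and \eqref{eq:gm}, the last expression also gives $\rho_\mu$ for autoregressions.

\subsection{Predictive information rate}

Extended to infinity, both sums in \eqref{eq:W} converge absolutely in mean square and may be rearranged. Section~\ref{s:pir} therefore applies unchanged and proves \eqref{eq:main}, \eqref{eq:spec} and \eqref{eq:r}.

Inverting the spectrum exchanges these moving averages with the stable autoregressions. Comparing \eqref{eq:spec} with \eqref{eq:rho} now gives the duality observed in \cite{AP12}, in both directions: the PIR for the spectrum $S$ is the multi-information rate for the spectrum $1/S$.

\section{Moving-average Examples}

Take $X_t=U_t+cU_{t-N}$ with $|c|<1$. Then $a_{kN}=(-c)^k$ and the other coefficients vanish, so
\begin{equation}
\rho_\mu=\half\log(1+c^2),\qquad b_\mu=-\half\log(1-c^2).
\end{equation}
Letting $|c|\to1$ shows that the PIR has no upper bound on $\MA(N)$ for any $N\ge1$.

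\section{General Gaussian Processes}
\label{s:gen}

Abdallah and Plumbley conjectured that \eqref{eq:spec} holds whenever its integrals exist. This follows from the classical prediction and interpolation formulas of Szeg\H{o}, Verblunsky and Kolmogorov (see \cite{Kol,Bing,KPI}). For completeness, both formulas are proved here by real-variable methods.

Let $X$ be any zero-mean stationary Gaussian process. Write its spectral measure as $\nu=S\,m+\nu_s$, where $\mathrm dm=\mathrm d\omega/2\pi$ and $\nu_s$ is singular. Let $Q$ be the set of trigonometric polynomials $p=\sum p_ke^{-ik\omega}$ with $p_0=1$, and let $P\subset Q$ consist of those with $p_k=0$ for $k<0$. Gaussian conditioning is orthogonal projection, so the laws of $X_0$ given $\past$ and given $(\past,\fut)$ are Gaussian with respective variances
\begin{equation}
\sigma^2=\inf_{p\in P}\int|p|^2\dd\nu,\qquad
\tau^2=\inf_{p\in Q}\int|p|^2\dd\nu.
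\end{equation}
Complex coefficients may be allowed, since for a real process they do no better than real ones.

Adding independent white noise of variance $\eps>0$ replaces $\nu$ by $\nu_\eps=\nu+\eps m$. Call the resulting infima $v(\eps)$ and $w(\eps)$. Exchanging the infima over $p$ and $\eps$ shows that $v(\eps)\downarrow\sigma^2$ and $w(\eps)\downarrow\tau^2$ as $\eps\downarrow0$. The $L^2(\nu_\eps)$ norms are all equivalent, so the closures $\overline P$ and $\overline Q$ do not depend on $\eps$. Convergence in these norms implies convergence in $L^2(m)$. Put $J(\eps)=\av{1/(S+\eps)}$.

\subsection{Entropy rate}

The first step is that of Helson and Lowdenslager \cite{HL}. Let $A_\eps$ be the element of least $L^2(\nu_\eps)$ norm in the closed affine set $\overline P$. For $k\ge1$ and $c\in\mathbb C$, the function $(1+ce^{-ik\omega})A_\eps$ also lies in $\overline P$, so minimality forces
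\[
\int e^{-ik\omega}|A_\eps|^2\dd\nu_\eps=0.
\]
Conjugation gives the same for $k\le-1$. A finite measure is determined by its Fourier coefficients, so $|A_\eps|^2\nu_\eps=v(\eps)m$. Comparing densities gives $|A_\eps|^2=v(\eps)/(S+\eps)$ almost everywhere with respect to $m$, and hence $\av{|A_\eps|^2}=v(\eps)J(\eps)$.

Using $A_\eps$ as a competitor at another noise level $\eta>0$ shows that
\[
v(\eta)\le v(\eps)+(\eta-\eps)\,v(\eps)J(\eps).
\]
Together with the same inequality with $\eps$ and $\eta$ exchanged, this gives, for $\eta>\eps$,
\[
v(\eta)J(\eta)\le\frac{v(\eta)-v(\eps)}{\eta-\eps}\le v(\eps)J(\eps).
\]
As an infimum of affine functions, $v$ is concave and hence continuous on $(0,\infty)$. Since $J$ is also continuous there,
\begin{equation}
v'=vJ. \label{eq:db}
\end{equation}
This is a form of de Bruijn's identity, and integrating such an identity along added noise is a familiar device in information theory \cite{Stam}.

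By \eqref{eq:db}, $\log v(\eps)$ and $\av{\log(S+\eps)}$ have the same derivative $J(\eps)$. Both lie between $\log\eps$ and $\log(\gamma_0+\eps)$. For the first, use $\av{|p|^2}\ge1$ and the competitor $p=1$; for the second, use $S\ge0$ and Jensen's inequality. Letting $\eps\to\infty$ shows that their constant difference is zero. Monotone convergence as $\eps\downarrow0$ now gives
\begin{equation}
\sigma^2=\exp\av{\log S}, \label{eq:szego}
\end{equation}
and $h_\mu=\half\log2\pi e\sigma^2$.

\subsection{Predictive information rate}

The interpolation error comes from the classical Cauchy--Schwarz argument. Let $g=0$ on an $m$-null set carrying $\nu_s$, and $g=1/(S+\eps)$ elsewhere. Then $g\nu_\eps=m$ and $\int g^2\dd\nu_\eps=J(\eps)$, so every $p\in\overline Q$ satisfies
\[
1=\Bigl|\int pg\dd\nu_\eps\Bigr|^2\le J(\eps)\int|p|^2\dd\nu_\eps.
\]
Equality holds for $p=g/J(\eps)$. This function belongs to $\overline Q$: approximate it in $L^2(\nu_\eps)$ by trigonometric polynomials and divide these by their means, which tend to $1$. Hence $w(\eps)=1/J(\eps)$, and monotone convergence gives
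\begin{equation}
\tau^2=1/\av{1/S}, \label{eq:kol}
\end{equation}
with $1/\infty=0$.

The conditional mutual information $b_\mu$ is the mean relative entropy of the law of $X_0$ given $(\past,\fut)$ with respect to its law given $\past$. If $\tau>0$, it equals $\log(\sigma/\tau)$ by \eqref{eq:bhr}. If $\tau=0<\sigma$, the first law is a point mass and the second has a density, so $b_\mu=\infty$. If $\sigma=0$, the two laws coincide and $b_\mu=0$.

By \eqref{eq:szego} and \eqref{eq:kol}, therefore, \eqref{eq:spec} holds in $[0,\infty]$ whenever $\av{\log S}>-\infty$, and $b_\mu=0$ otherwise. In particular, a moving average with a zero on the unit circle has infinite PIR, because $\log S$ is integrable and $1/S$ is not.

\section{Discussion and conclusions}
\label{s:disc}

The substance of \eqref{eq:coef} lies in conditioning on the future, which the causal recursion does not describe directly. Earlier arguments do this by calculation. Abdallah and Plumbley \cite{AP12} reduce to a finite block by the Markov property, make a triangular change of variables, and evaluate a determinant after a rotation. The least-squares and precision-matrix methods \cite{BT,BW,Kay,KPI} work with the quadratic form or inverse covariance of a finite block, and must then pass to the whole sequence. Kolmogorov's method \cite{Kol} transfers the problem to the frequency domain. A direct check of Masani's formula expands $X_t$ in the innovations and uses the convolution identity between the filter and its inverse.

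Section~\ref{s:pir} replaces these steps by an exchange of two summation indices. The covariances of $W$ with the past vanish by the definition of the process, and its covariances with the future are the same numbers. The evenness of $\gamma$ has long been used to identify forward and backward predictors, as in Levinson's recursion \cite{Lev}. I have not seen it used to obtain the interpolation error in this way, although so short an argument may have been noticed before. No novelty is claimed for the formulas themselves. The argument is specific to scalar processes, since a stationary Gaussian vector process need not be reversible.

Finally, Sec.~\ref{s:gen} bears on the suggestion in \cite{AP12} that observation noise should remove the divergence of the PIR. Any stationary Gaussian process observed in independent white Gaussian noise of variance $\eps$ has PIR
\[
\half\log\frac{v(\eps)}{w(\eps)}=\half\log v'(\eps)\le\half\log(1+\gamma_0/\eps),
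\]
because $v(\eps)\le\gamma_0+\eps$ and $J(\eps)\le1/\eps$. The concavity of $v$, a Gaussian instance of the concavity of entropy power \cite{Costa}, shows also that further noise never increases it.

\end{document}
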